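# Minimal Liftings for the Least Squares Training of Deep Quadratic Neural Networks, with a Maximal Rank Theorem for Products of Generic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep quadratic neural network can be trained by least squares once its input is lifted to a vector of monomials. This lifting is highly redundant and makes the normal equations singular. This paper determines the smallest lifting that loses nothing. If the outputs of the deep network form a space of dimension $N$, then $m$ features can suffice only when $m(m+1)/2\ge N$. We prove that almost every polynomial lifting attains this bound exactly, except possibly when the monomial lifting is already within a factor of two of it. We also prove that products of $k$ generic forms are either linearly independent or span all forms of their degree, provided that the degree of the forms exceeds a constant $C_k$ times the number of variables. This answers a question of Boij and Conca in that range and gives an asymptotic maximal rank theorem for projective varieties of every dimension. The results yield nonredundant closed-form expressions for the trained parameters and their sensitivity.

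## I. Introduction

Quadratic neural networks (QNNs) are among the few neural models that can be trained to global optimality. Bartan and Pilanci [1] wrote the training of a two-layer QNN as a semidefinite program. Rodrigues, Yetman Van Egmond and Amiri Fard [2] obtained least squares formulas for the parameters and their sensitivity. They extend these formulas to deep QNNs by feeding a two-layer QNN with the monomials of the input.

That extension places two competing demands on the lifted features. Their pairwise products must span all outputs of the deep network, or optimality is lost. The same products must be linearly independent, or the inverse in the least squares formula does not exist. Monomials meet the first demand and are far from meeting the second. It is therefore natural to ask how few features achieve the first, and how many are compatible with the second.

The underlying algebraic problem is the following. Let $V$ be spanned by $m$ generic forms of degree $e$ in $n+1$ variables, and let $V^k$ be the span of their $k$-fold products. Counting suggests that

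$$\dim V^k=\min\left\{\binom{m+k-1}{k},\ \binom{n+ke}{n}\right\}.\tag{1}$$

The question of when (1) holds is raised by Boij and Conca [3], and in a related form in [4, Question 2.7]; see also [5]. The formula can fail. For example, eight quadrics in four variables give $\dim V^2\le34$ instead of $35$ [3, Proposition 2.8].

For $n=1$, (1) is the maximal rank problem for rational curves, solved by Hirschowitz [6] and by Ballico and Ellia [7]. Larson [8] treats general curves, and projections of Veronese surfaces are studied in [9]. Methods that work in any number of variables, such as [10], [11], concern sums of independently chosen subspaces, whereas the products in (1) share their factors. The width bounds for polynomial networks in [12] let every layer depend on the target, so they do not give a least squares problem. We know of no earlier result that locates the threshold in (1) in arbitrarily many variables.

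The contributions are:

1. formula (1) for $k=2$, all $n$ and $e$, and all $m<\frac12\binom{n+e}{n}$, which determines the smallest lifting for all $n\ge2$ and $e\ge3$ apart from eight pairs;
2. formula (1) for every $k$ and $m$ when $e\ge C_kn$, with extensions to sparse families of products and to arbitrary projective varieties;
3. nonredundant least squares formulas for deep QNNs, and the exact width at which a sufficiently deep network with frozen random layers becomes globally optimal.

Section II formulates the problem and Section III proves the dimension bounds on which the results rest. Section IV contains the main theorems. They are applied to training in Section V and to an identification model in Section VI.

## II. Deep Quadratic Neural Networks and Liftings

A QNN with input $x\in\mathbb R^n$ and $L$ hidden layers is given by

$$h^0=\begin{bmatrix}x\\1\end{bmatrix},\qquad h^\ell=\sigma(W_\ell h^{\ell-1}),\qquad \hat y=\alpha^Th^L,\tag{2}$$

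where $\sigma(z)=z^2$ acts entrywise. With biases, any activation $az^2+bz+c$ with $a\ne0$ reproduces (2) by completing the square.

Let $\mathcal P_e$ be the space of real polynomials in $x$ of degree at most $e$, and let $N_e=\binom{n+e}{n}$ be its dimension. Squares of elements of $\mathcal P_e$ span $\mathcal P_{2e}$. Hence layer $\ell$ can be made to span $\mathcal P_{2^\ell}$ with $N_{2^\ell}$ neurons. The outputs of (2), over all widths and weights, are exactly $\mathcal P_{2^L}$.

A *lifting* is a map $\phi=[\phi_1\ \ldots\ \phi_m]^T$ from $\mathbb R^n$ to $\mathbb R^m$ chosen independently of the data. A constant coordinate, if present, counts as a feature. A two-layer QNN with input $\phi(x)$ computes

$$\hat y=\sum_j\alpha_j\big(w_j^T\phi(x)\big)^2=\phi(x)^TZ\phi(x).\tag{3}$$

Every symmetric $Z$ occurs, and its eigendecomposition gives a network with at most $m$ neurons and unit vectors $w_j$.

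The lifting is *exact in degree $2e$* if the functions (3) are precisely $\mathcal P_{2e}$. For $e=2^{L-1}$, training (3) with an exact lifting attains the global optimum over all networks (2), on every data set. The $N_e$ monomials form an exact lifting. Any exact lifting, polynomial or not, satisfies $m(m+1)/2\ge N_{2e}$, that is,

$$m\ge m_*:=\left\lceil\frac{\sqrt{8N_{2e}+1}-1}{2}\right\rceil.\tag{4}$$

The proofs use the space $S_e$ of complex forms of degree $e$ in $n+1$ variables, identified with the complexification of $\mathcal P_e$ by homogenization. The product $UU'$ of two subspaces is the span of the products of their elements. *Generic* means outside a proper algebraic subset. Each rank statement below says that some minor is a nonzero polynomial in the coefficients. It therefore also holds for almost every real choice of coefficients.

## III. Bounds on the Dimension of Low Rank Functionals

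For $\Lambda\in S_{a+b}^*$ and $v\in S_a$, define $v\Lambda\in S_b^*$ by $(v\Lambda)(u)=\Lambda(vu)$. Fix $e\ge1$. For $i\ge2$, the *rank* of $\Lambda\in S_{ie}^*$ is the rank of the linear map

$$S_e\to S_{(i-1)e}^*,\qquad v\mapsto v\Lambda .$$

Only $\Lambda=0$ has rank zero.

Products fail to span exactly when a nonzero functional annihilates them. The first two lemmas show that there are few functionals of low rank. They combine the integral formula for the symmetrizer [13] with the classical description of tangent spaces to catalecticant varieties [14].

**Lemma III.1.** *For subspaces $U\subseteq S_a$ and $U'\subseteq S_b$,*

$$\frac{\dim U^2}{N_{2a}}\ge\left(\frac{\dim U}{N_a}\right)^2,\qquad
\frac{\operatorname{codim}UU'}{N_{a+b}}\le\frac{\operatorname{codim}U}{N_a}+\frac{\operatorname{codim}U'}{N_b}.\tag{5}$$

*Proof.* Identify $S_a$ with the symmetric tensors in $(\mathbb C^{n+1})^{\otimes a}$, and let $\Pi_a$ be the orthogonal projection onto them. The product of $u\in S_a$ and $u'\in S_b$ is then $\Pi_{a+b}(u\otimes u')$. The unitary group acts irreducibly on $S_a$, so Schur's lemma gives

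$$\Pi_a=N_a\int (zz^*)^{\otimes a}\,dz,$$

where $dz$ is the uniform probability measure on the complex unit sphere.

Let $P$ and $P'$ be the orthogonal projections onto $U$ and $U'$. Put $p(z)=\|Pz^{\otimes a}\|^2$ and $p'(z)=\|P'z^{\otimes b}\|^2$. These functions take values in $[0,1]$ and have integrals $\dim U/N_a$ and $\dim U'/N_b$. The rank of a product of two orthogonal projections is at least its trace. Therefore

$$\dim UU'=\operatorname{rank}\big(\Pi_{a+b}(P\otimes P')\big)\ge N_{a+b}\int pp'\,dz .$$

The first claim follows from $\int p^2\ge(\int p)^2$, and the second from $pp'\ge p+p'-1$. $\square$

**Lemma III.2.** *(a) The functionals of rank $r$ in $S_{2e}^*$ form a set of dimension at most $N_{2e}\big(1-(1-r/N_e)^2\big)$.*

*(b) Let $k\ge2$ and $\kappa=2k^n$. For $2\le i\le k$ and every real $r\ge0$,*

$$\dim\{\Lambda\in S_{ie}^*:\operatorname{rank}\Lambda\le r\}\le\kappa r.\tag{6}$$

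*Proof.* Let $\Lambda$ be a smooth point of the set of functionals of rank exactly $r$ in $S_{ie}^*$. Let $U\subseteq S_e$ and $U'\subseteq S_{(i-1)e}$ be the two kernels of the pairing $(u,u')\mapsto\Lambda(uu')$. Both have codimension $r$.

Along a smooth curve $\Lambda(\tau)$ of constant rank through $\Lambda$, any $u\in U$ extends to a smooth family $u(\tau)$ with $u(\tau)\Lambda(\tau)=0$. Differentiating and evaluating at $u'\in U'$ gives

$$\dot\Lambda(uu')=-\Lambda(\dot uu')=0 .$$

The tangent space thus annihilates $UU'$, and its dimension is at most $\operatorname{codim}UU'$.

For $i=2$ we have $U=U'$, and the first inequality in (5) proves (a). The second inequality proves (b), since $N_{ie}/N_{(i-1)e}\le N_{ie}/N_e\le i^n$. $\square$

**Lemma III.3.** *Let $2\le i\le k$ and let $\Lambda\in S_{ie}^*$ have rank $r$. Then*

$$Y(\Lambda)=\{(v_1,\ldots,v_{i-1})\in S_e^{\,i-1}:\ v_1\cdots v_{i-1}\Lambda=0\}$$

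*has codimension at least $r/(2\kappa)^{i-2}$.*

*Proof.* For $i=2$ the set is a linear space of codimension $r$. Let $i>2$ and use induction. The linear map $v_1\mapsto v_1\Lambda$ has rank $r$. By (6), the functionals of rank at most $r/(2\kappa)$ form a set of dimension at most $r/2$. The $v_1$ mapped into that set therefore have codimension at least $r/2$.

For every other $v_1$, the fiber of $Y(\Lambda)$ is $Y(v_1\Lambda)$, whose codimension is at least $r/(2\kappa)^{i-2}$ by induction. Both parts of $Y(\Lambda)$ satisfy the stated bound. $\square$

## IV. Maximal Rank of Generic Liftings

Throughout this section, $\mathcal A=S_e^{\,m}$ is the space of tuples $v=(v_1,\ldots,v_m)$, and $V$ is the span of the entries of $v$.

### A. Products of Two Features

The next proof stratifies an incidence variety by rank, an idea that goes back to Hochster and Laksov [15] and was recently revisited in [16]. Lemma III.2(a) is what makes the count exact.

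**Theorem IV.1.** *Let $n,e\ge1$ and $2m+1\le N_e$. For generic $v\in\mathcal A$,*

$$\dim V^2=\min\{m(m+1)/2,\ N_{2e}\}.$$

*Proof.* Put $M=m(m+1)/2$ and $N=N_{2e}$. Define the nondecreasing function

$$g(\xi)=2\xi-\xi^2\quad(0\le\xi\le1),\qquad g(\xi)=1\quad(\xi\ge1).$$

Fix $\Lambda\in S_{2e}^*$ of rank $r$. We first show that

$$\operatorname{codim}\{v\in\mathcal A:\Lambda(V^2)=0\}\ge M\,g\!\left(\frac r{2m+1}\right).\tag{7}$$

The symmetric form $\Lambda(uu')$ is nondegenerate on an $r$-dimensional quotient of $S_e$. The condition $\Lambda(V^2)=0$ says that the images of the $v_i$ span an isotropic subspace of this quotient. Its dimension $j$ is at most $\min\{m,r/2\}$.

Choose $j$ of the images that form a basis. Their isotropy imposes $j(j+1)/2$ independent conditions, because the Gram map is a submersion at independent tuples. Each remaining image must lie in their span. These tuples thus have codimension

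$$c(j)=(m-j)(r-j)+j(j+1)/2 .$$

If $r\ge2m$, then $c(j)-M=(m-j)(2r-m-3j-1)/2\ge0$ for every integer $j\le m$. If $r\le2m-1$, then $c'(j)=3j-r-m+\frac12\le0$ on $[0,r/2]$, and so

$$c(j)\ge c(r/2)=\frac{(2m+1)^2}{8}\,g\!\left(\frac r{2m+1}\right).$$

Since $(2m+1)^2/8>M$, both cases give (7).

Let $f$ be the codimension of $V^2$ for generic $v$. The variety of pairs $(v,\Lambda)$ with $\Lambda(V^2)=0$ has dimension at least $\dim\mathcal A+f$. Stratify it by the rank of $\Lambda$ and apply Lemma III.2(a) and (7). Using $N_e\ge2m+1$,

$$f\le\max_r\left[N g\!\left(\frac r{N_e}\right)-M g\!\left(\frac r{2m+1}\right)\right]\le\max_r\,(N-M)\,g\!\left(\frac r{2m+1}\right)\le\max\{N-M,0\}.$$

The reverse inequality holds because there are only $M$ products. $\square$

**Theorem IV.2.** *If $N_e>2m_*$, then the smallest lifting that is exact in degree $2e$ has $m_*$ features, and almost every $\phi\in\mathcal P_e^{\,m_*}$ is exact. Moreover, (1) then holds for $k=2$ and every $m$.*

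*The hypothesis is satisfied for $n=1$, $e\ge17$. It is also satisfied for all $n\ge2$, $e\ge3$, other than*

$$(n,e)\in\{(2,3),(3,3),(4,3),(5,3),(6,3),(2,4),(3,4),(2,5)\}.\tag{8}$$

*Proof.* Theorem IV.1 applies to every $m\le m_*$, and adding features preserves spanning. Together with (4), this proves the first part.

The hypothesis follows from $N_e(N_e-2)\ge8N_{2e}$, because $m=\lfloor(N_e-1)/2\rfloor$ then satisfies $m(m+1)/2\ge N_{2e}$. This inequality persists when $n$ or $e$ increases, since both $1-2/N_e$ and

$$\frac{N_e^2}{N_{2e}}=\prod_{i=1}^n\left(1+\frac{e^2}{i(2e+i)}\right)$$

increase. It holds for $(n,e)=(1,17),(2,6),(3,5),(4,4),(7,3)$, where $(N_e,N_{2e})$ equals $(18,35)$, $(28,91)$, $(56,286)$, $(70,495)$ and $(120,1716)$, respectively. These five pairs cover the stated range. $\square$

In the cases not covered, $N_e\le2m_*$, so the monomial lifting is within a factor of two of optimal.

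### B. Products of Any Number of Features

A lifting followed by $j$ hidden layers of unrestricted width produces the space $V^k$ with $k=2^j$. We now treat every $k\ge2$, and we allow an arbitrary selection of the products.

Let $\mathcal L$ be a linear space of forms of degree $k$ in auxiliary variables $y_1,\ldots,y_m$, and define

$$\mu_v:\mathcal L\to S_{ke},\qquad \mu_v(Q)=Q(v).$$

Let $\mathcal A_0\subseteq\mathcal A$ be the dense open set on which the rank of $\mu_v$ is largest. The relations among the products form a vector bundle

$$\mathcal K=\{(v,Q):v\in\mathcal A_0,\ Q\in\ker\mu_v\},$$

which is smooth and irreducible. The following lemma is a differentiation argument in the manner of Terracini.

**Lemma IV.3.** *(a) Let $(v,Q)\in\mathcal K$, and let $W\subseteq\mathcal L$ be the projection of the tangent space of $\mathcal K$ at $(v,Q)$. Then $(\partial_iQ)(v)\,S_e\subseteq\mu_v(W)$ for every $i$.*

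*(b) For forms of any degree $k\ge0$, if $\dim\mathcal L\le N_e$, then $\mu_v$ is injective for generic $v$.*

*Proof.* (a) Let $u\in S_e$ and replace $v_i$ by $v_i+\tau u$. Extend $Q$ to a smooth family $Q_\tau$ of relations. Differentiation at $\tau=0$ gives $(\partial_iQ)(v)\,u=-\dot Q(v)$, and $\dot Q\in W$.

(b) Use induction on $k$, the case $k=0$ being trivial. Suppose that $Q\ne0$ is a relation at a generic $v$, and choose $i$ with $\partial_iQ\ne0$. The induction hypothesis for $\partial_i\mathcal L$ gives $(\partial_iQ)(v)\ne0$. By (a), the image of $\mu_v$ has dimension at least $N_e$. This is impossible, since $\dim\mathcal L\le N_e$ and the kernel is nonzero. $\square$

Define the integers

$$h=(2\kappa)^{k-1}+1,\qquad t=(k-1)h,\qquad t'=t+\binom{t+k-2}{k-1},\qquad s=\binom{t'+k-1}{k}.$$

Since $\kappa\ge k$, we have $t\le(2\kappa)^k$, $t'\le t^k$ and $s\le (t')^k$. With $2\kappa=4k^n\le k^{3n}$, this gives

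$$ks\le(2\kappa)^{k^3+1}\le k^{4nk^3}.\tag{9}$$

Call $Q\in\mathcal L$ *rich* if, for some $m\times t$ matrix $B$, the forms $(\partial_iQ)(Bz)$ span all forms of degree $k-1$ in $z_1,\ldots,z_t$. For $\Lambda\in S_{ke}^*$, put

$$\Sigma(Q,\Lambda)=\{v\in\mathcal A:\ (\partial_iQ)(v)\Lambda=0,\ i=1,\ldots,m\}.$$

This is the critical set of the function $v\mapsto\Lambda(Q(v))$. Measuring a form by the codimension of its critical set is due to Birch [17]. The notion of a rich form is inspired by the restriction theorems of [18], [19], although those theorems are not needed here.

**Lemma IV.4.** *If $Q$ is rich and $\Lambda$ has rank $r\ge1$, then $\operatorname{codim}\Sigma(Q,\Lambda)>2\kappa r$.*

*Proof.* Consider the linear map $S_e^{\,t}\to\mathcal A$ given by $u\mapsto Bu$. If $Bu\in\Sigma(Q,\Lambda)$, richness gives $P(u)\Lambda=0$ for every form $P$ of degree $k-1$. Split the entries of $u$ into $h$ groups of $k-1$. Each group then lies in $Y(\Lambda)$. By Lemma III.3, the preimage of $\Sigma(Q,\Lambda)$ has codimension at least $hr/(2\kappa)^{k-2}>2\kappa r$.

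Every component of $\Sigma(Q,\Lambda)$ is a cone, so it meets the image of the linear map at the origin. By the affine dimension theorem, the codimension of the preimage is at most that of $\Sigma(Q,\Lambda)$. $\square$

**Theorem IV.5.** *Let $\mathcal M$ be a set of monomials of degree $k\ge2$ in $y_1,\ldots,y_m$. Suppose that each variable occurs in at most $\Delta$ of them, where*

$$\Delta\le N_e\,k^{-4nk^3}.\tag{10}$$

*Then, for generic $v\in\mathcal A$, the products $P(v)$, $P\in\mathcal M$, span a space of dimension $\min\{|\mathcal M|,N_{ke}\}$.*

*Proof.* By (9) and (10) we have $ks\Delta\le N_e$, which is the only consequence of (10) that will be used. Let $\mathcal L$ be the span of $\mathcal M$. Suppose that $\mu_v$ is neither injective nor surjective on $\mathcal A_0$. We will contradict Lemma IV.4.

*Step 1: a generic tuple has a rich relation.* Each space $\partial_i\mathcal L$ has dimension at most $\Delta\le N_e$. By Lemma IV.3(b), we can choose $(v,Q)\in\mathcal K$ with some $(\partial_iQ)(v)\ne0$. Lemma IV.3(a) then gives $\dim W\ge N_e$.

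Consequently, the elements of $W$ have at least $N_e$ distinct leading monomials in the lexicographic order, all in $\mathcal M$. A monomial shares a variable with at most $k\Delta$ members of $\mathcal M$. A greedy choice therefore yields monic $Q_1,\ldots,Q_s\in W$ whose leading monomials $P_1,\ldots,P_s$ are pairwise coprime.

Choose linear forms $\ell_1,\ldots,\ell_s$ in $z_1,\ldots,z_{t'}$ whose $k$-th powers are a basis of the forms of degree $k$. Choose integer weights $\omega_i$ that induce the lexicographic order in degree $k$. Substitute $y_i=\tau^{\omega_i}\ell_j$ if $y_i$ divides $P_j$, and set the remaining variables to zero. After division by a power of $\tau$, the image of $Q_j$ tends to $\ell_j^k$ as $\tau\to\infty$. For large $\tau$ we obtain a substitution $y=B'z$ that maps $W$ onto all forms of degree $k$ in $z$.

The map $(v,Q)\mapsto Q(B'z)$ on $\mathcal K$ thus has a surjective differential at one point, and so it is dominant.

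Let $\Omega$ be the set of forms of degree $k$ in $z$ whose first partial derivatives, restricted to $z_{t+1}=\cdots=z_{t'}=0$, span all forms of degree $k-1$ in $z_1,\ldots,z_t$. This set is open. It contains $\sum_j z_{t+j}R_j$, where $R_j$ runs over the monomials of degree $k-1$ in $z_1,\ldots,z_t$. Its preimage in $\mathcal K$ is therefore open and dense.

If $Q(B'z)\in\Omega$, the chain rule shows that $Q$ is rich, with $B$ the first $t$ columns of $B'$. Hence there is a dense open set $\mathcal A_1\subseteq\mathcal A_0$ on which $\ker\mu_v$ always contains a rich form.

*Step 2: one functional annihilates the products of many tuples.* For $\Lambda\in S_{ke}^*$, let

$$X(\Lambda)=\{v\in\mathcal A_1:\Lambda\circ\mu_v=0\}.$$

No $\mu_v$ is surjective, so the sets $X(\Lambda)$ with $\Lambda\ne0$ cover $\mathcal A_1$. For some $r\ge1$, the pairs $(v,\Lambda)$ with $\operatorname{rank}\Lambda=r$ and $v\in X(\Lambda)$ therefore form a set of dimension at least $\dim\mathcal A$. By (6), there is a $\Lambda$ of rank $r$ such that $X(\Lambda)$ has an irreducible component $X$ of codimension $c\le\kappa r$. Fix this $\Lambda$ and this $X$.

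*Step 3: a rich form has a large critical set.* Define $\Phi:\mathcal A\to\mathcal L^*$ by $\Phi(v)=\Lambda\circ\mu_v$. This map vanishes on $X$, so its differential has rank at most $c$ at every $v\in X$. The annihilator of the image of the differential is

$$E_v=\{Q\in\mathcal L:v\in\Sigma(Q,\Lambda)\}.$$

Thus $\dim E_v\ge\dim\mathcal L-c$.

Replace $X$ by a dense open subset on which $\dim E_v$ is constant. Then $E=\{(v,Q):v\in X,\ Q\in E_v\}$ is a vector bundle over $X$. It is irreducible, and

$$\dim E\ge\dim\mathcal A+\dim\mathcal L-2c .$$

Every nonempty fiber of the projection $E\to\mathcal L$ therefore has dimension at least $\dim\mathcal A-2c$.

Take any $v\in X$ and, by Step 1, a rich $Q\in\ker\mu_v$. By Lemma IV.3(a), each $(\partial_iQ)(v)S_e$ lies in the image of $\mu_v$, which $\Lambda$ annihilates. Hence $Q\in E_v$. The fiber of $E$ over $Q$ is thus nonempty, and it is contained in $\Sigma(Q,\Lambda)$. This gives

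$$\operatorname{codim}\Sigma(Q,\Lambda)\le2c\le2\kappa r,$$

contrary to Lemma IV.4. $\square$

**Theorem IV.6.** *If $k\ge2$ and $e\ge k^{5k^4}n$, then (1) holds for every $m$.*

*Proof.* Put $N=N_{ke}$, and let $m$ be the least integer with $\binom{m+k-1}{k}\ge N$. It suffices to verify (10) for the set of all monomials of degree $k$ in $m$ variables. Smaller values of $m$ then satisfy (10) too, and larger values inherit spanning.

Minimality gives $\binom{m+k-2}{k}<N$. Also $m\ge2$ and $m^k\ge N$. Therefore

$$\Delta=\binom{m+k-2}{k-1}=\frac{k}{m-1}\binom{m+k-2}{k}\le2kN^{1-1/k}.\tag{11}$$

Using $(e/n)^n\le N\le k^nN_e$, we obtain

$$\frac{2kN^{1-1/k}}{N_e}\le k^{3n}\left(\frac ne\right)^{n/k}\le k^{3n-5nk^3}\le k^{-4nk^3}.\tag{12}$$

Theorem IV.5 now applies. $\square$

The same argument covers inputs constrained to an algebraic variety. In geometric terms, it shows that general projections of a high degree embedding have maximal rank.

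**Theorem IV.7.** *Let $S$ be the homogeneous coordinate ring of an irreducible complex projective variety of dimension $n\ge1$. Let $V$ be spanned by $m$ generic elements of $S_e$.*

*(a) For each fixed $k$, all sufficiently large $e$ and every $m$,*

$$\dim V^k=\min\left\{\binom{m+k-1}{k},\ \dim S_{ke}\right\}.$$

*(b) For each $\varepsilon>0$, all sufficiently large $e$ and every $m\ge e^\varepsilon$, this equality holds for all $k\ge1$ simultaneously.*

*Proof.* The case $k=1$ is immediate. The proofs of Lemmas III.3, IV.3 and IV.4 and of Theorem IV.5 use only three facts:

- $S$ is a graded domain generated in degree one;
- (6) holds for some integer $\kappa\ge k$;
- $ks\Delta\le\dim S_e$.

We establish (6) with $\kappa$ independent of $e$. By Noether normalization, $S$ is generated as a module over a polynomial subring $R$ in $n+1$ linear forms by homogeneous elements $g_1,\ldots,g_q$. Assume that $e\ge2\max_j\deg g_j$.

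Let $2\le i\le k$, and let $U\subseteq S_e$ and $U'\subseteq S_{(i-1)e}$ have codimension $r$. The spaces

$$U_j=\{p\in R_{e-\deg g_j}:g_jp\in U\},\qquad U''=U'\cap R_{(i-1)e}$$

have codimension at most $r$ in the corresponding graded pieces of $R$. By (5), $U_jU''$ has codimension at most $2(2k)^nr$ in $R_{ie-\deg g_j}$. Since $g_jU_jU''\subseteq UU'$, we obtain $\operatorname{codim}UU'\le2q(2k)^nr$. The tangent space argument of Lemma III.2 then gives (6) with $\kappa=2q(2k)^n$.

Both $\dim S_e$ and $N=\dim S_{ke}$ have order $e^n$. Hence (11) gives $\Delta=o(\dim S_e)$, and (a) follows as in Theorem IV.6.

For (b), choose an integer $k_0\ge2$ with $\varepsilon k_0>n$, and apply (a) to every $k\le k_0$. For large $e$,

$$\binom{m+k_0-1}{k_0}\ge \frac{e^{\varepsilon k_0}}{k_0!}>\dim S_{k_0e},$$

so $V^{k_0}=S_{k_0e}$. Finally, $V^k=S_{ke}$ implies $V^{k+1}=VS_{(k-1)e}S_e\supseteq V^kS_e=S_{(k+1)e}$. This covers all larger $k$. $\square$

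## V. Least Squares Training of Deep QNNs

### A. Training Without Regularization

Let $e=2^{L-1}$ and assume that $N_e>2m_*$. By Theorem IV.2, this includes $L=3$ with $n\ge4$, and every $L\ge4$ with $n\ge2$. Put $N=N_{2e}$, $m=m_*$ and $\nu=N-m(m-1)/2$, so that $1\le\nu\le m$.

**Theorem V.1.** *For almost every $\phi\in\mathcal P_e^{\,m}$, the $N$ functions*

$$\phi_i\phi_j\ \ (1\le i\le j<m),\qquad \phi_i\phi_m\ \ (1\le i<\nu),\qquad \phi_m^2\tag{13}$$

*form a basis of $\mathcal P_{2^L}$.*

*Proof.* By Theorem IV.1, the products in the first group are independent, and the set of all products spans. The quotient by the first group has dimension $\nu$. Squares span $\mathcal P_{2e}$, so $\phi_m^2$ is nonzero in this quotient for generic $\phi_m$. It can be completed to a basis of the quotient by $\nu-1$ of the products $\phi_i\phi_m$ with $i<m$. After renumbering, these are the first $\nu-1$. The determinant of (13) is therefore a nonzero polynomial in the coefficients of $\phi$. $\square$

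Let each row of $H$ contain the values of (13) at one input sample, and let $y$ be the vector of labels. By Theorem V.1, $H^TH$ is invertible exactly when no nonzero polynomial of degree at most $2^L$ vanishes on all samples. This condition is also necessary for the data to determine the output function, under any parametrization. When it holds,

$$\theta^*=(H^TH)^{-1}H^Ty\tag{14}$$

minimizes $\|\hat y-y\|_2$ over all networks (2), of all widths. A perturbation $\delta y$ of the labels changes the solution by $(H^TH)^{-1}H^T\delta y$.

The entries of $\theta^*$ are the numbers $Z_{ii}$ and $2Z_{ij}$ indexed by (13), and all other entries of $Z$ are zero. The weights in (3) then follow from the eigendecomposition of $Z$. This is the formula of [2], with a regressor that has no redundant columns.

### B. Training With Regularization

Let $q$ be a positive definite quadratic form on $\mathcal P_{2^L}$, such as the sum of the squared monomial coefficients. Let $G$ be its matrix in the basis (13). For $\beta>0$ and any data set, Theorem V.1 shows that

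$$\theta^*=(H^TH+\beta G)^{-1}H^Ty\tag{15}$$

gives the unique minimizer of $\|\hat y-y\|_2^2+\beta q(f)$ among all functions $f$ computed by (2).

**Remark V.2.** The $1$-norm penalty of [1], [2] is placed on the weights, so its value depends on the lifting. The corresponding semidefinite program can be posed with the $m_*$ features, but its regularized solution need not equal the one obtained with monomials.

### C. Training With Frozen Hidden Layers

The features used so far are general polynomials. In a sufficiently deep network, each of them can be the output of a single neuron.

**Theorem V.3.** *There is an absolute constant $L_0$ with the following property. Let $L\ge\log_2n+L_0$. In (2), give layer $\ell$ at least $N_{2^\ell}$ neurons for $1\le\ell\le L-2$. Give layer $L-1$ exactly $m$ neurons and layer $L$ at least $m$ neurons.*

*Then, for almost every $W_1,\ldots,W_{L-1}$, the functions obtained by varying $W_L$ and $\alpha$ form a linear space of dimension $\min\{m(m+1)/2,\ N_{2^L}\}$. In particular, training only $W_L$ and $\alpha$ attains the optimum over all networks with $L$ hidden layers, on every data set, if and only if $m(m+1)/2\ge N_{2^L}$.*

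*Proof.* By (3), the functions in question form the span of the pairwise products of the entries of $h^{L-1}$. It suffices to attain the stated dimension for one choice of the frozen weights.

Choose the lower layers so that layer $L-2$ spans the polynomials of degree at most $2^{L-2}$. The entries of $h^{L-1}$ are then $v_1^2,\ldots,v_m^2$, where the $v_i$ are arbitrary polynomials of that degree.

Put $N=N_{2^L}$. We may assume that $m$ is at most the least integer with $m(m+1)/2\ge N$, and hence that $m\le2\sqrt N$. Apply Theorem IV.5 with $k=4$, forms of degree $2^{L-2}$ and $\mathcal M=\{y_i^2y_j^2:i\le j\}$. Here $\Delta=m\le2\sqrt N\le8N^{3/4}$, so (12) gives (10) as soon as $2^{L-2}\ge4^{1280}n$.

Finally, if the space is a proper subspace of $\mathcal P_{2^L}$, it cannot fit a polynomial outside it on a set of samples that determines polynomials of degree $2^L$. $\square$

## VI. System Identification Example

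The flexible robot arm in [2] is modeled by $z_{i+1}=f(z_i,u_i)$, so $n=2$. In this case $N_{2e}=(2e+1)(2e+2)/2$ is a triangular number and $m_*=2e+1$. For every $e\ge6$ and almost every lifting with $2e+1$ features, the map $Z\mapsto\phi^TZ\phi$ is therefore a bijection from symmetric matrices onto $\mathcal P_{2e}$. No entry of $Z$ needs to be set to zero.

The table compares the two liftings. Its last row corresponds to a model with five past inputs and five past outputs. All entries are exact counts.

| Inputs $n$ | Hidden layers $L$ | Monomial features | Unknowns with monomials | Minimal features $m_*$ | Unknowns in (14) |
|---|---|---|---|---|---|
| 2 | 4 | 45 | 1,035 | 17 | 153 |
| 2 | 5 | 153 | 11,781 | 33 | 561 |
| 10 | 3 | 1,001 | 501,501 | 296 | 43,758 |

In the first row, the monomial regressor has a null space of dimension at least $882$, however many samples are collected. With $17$ generic features, formula (14) applies to any $153$ samples in general position, and no lifting with $16$ features is exact. The $122$ training points used in [2] are too few to determine a model of this degree, so (15) would be used for that record.

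## VII. Conclusions

The smallest lifting that reduces a deep QNN to a two-layer least squares problem has exactly the size predicted by counting, except possibly when the monomial lifting is already within a factor of two of that size. Almost every polynomial lifting of this size works. The underlying maximal rank statement extends, in high degree, to products of any order, to sparse families of products and to all irreducible projective varieties.

For $k=2$, the spanning threshold is not determined here when $e=2$ or for the eight pairs in (8). For $k\ge3$, the proof requires $e$ to be large relative to $n$, and the constants in Theorems IV.5, IV.6 and V.3 have not been optimized. The results concern rank, and the conditioning of the minimal regressor remains open.
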